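# Tight Replication and Convergence Bounds for Robust Load Balancing with Machine Learned Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the load balancing model of Ahmadian, Esfandiari, Mirrokni and Peng (2023). Each of $n$ datasets is copied to at most $d$ of $n$ servers on the basis of a forecast, and then $T$ random requests are assigned online. If the forecast has unknown total variation error $\lambda$, the optimal approximation ratio is $1/(1-\lambda e^{-\lambda})$. Their algorithm comes within $\epsilon$ of this ratio when $d=\Omega(\log n/\epsilon^2+1/\epsilon^4)$ and $T=\Omega(n^2\log n/\epsilon^2)$.

We determine both requirements up to constant factors, for all sufficiently large $n$. The right budget is $d=\Theta(\epsilon^{-3/2})$, independent of $n$. The right number of requests is $T=\Theta(n/\epsilon+n\log n/(\epsilon^2d))$, which is $\Theta(n/\epsilon)$ throughout the earlier range of budgets. Our guarantee holds at all times simultaneously. The main tool is an expansion property for nested sequences of client sets.

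**Keywords:** load balancing, balls and bins, algorithms with predictions, data replication, expanders

## 1. Introduction

A large database is usually served by keeping a few copies of each dataset and sending each query to one of them. The copies are placed before the traffic is seen, so the placement must rely on a forecast and must also survive a bad one.

Ahmadian et al. (2023) formalized this problem and found the price of a forecast error $\lambda$. It is the factor
$$\rho(\lambda)=\frac{1}{1-\lambda e^{-\lambda}},$$
which grows from $1$ to $e/(e-1)$. Their guarantee needs logarithmically many copies, and it takes effect after more than $n^2$ requests. This leaves two questions.

*Q1. How many copies of a dataset are needed to approach $\rho(\lambda)$?*

*Q2. How many requests are needed before an online algorithm gets there?*

We answer both with matching upper and lower bounds.

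### 1.1 Models and motivations

Each dataset is represented by a *client*. In the *network design* stage, the algorithm sees an estimate $q$ of the request distribution and joins each client to at most $d$ servers. In the *online load balancing* stage, requests are drawn independently from the true distribution $p$, and each must go at once to a neighbor of its client. We compare the maximum load $\mathrm{ALG}_T$ after $T$ requests with $T\cdot\mathrm{OPT}_p$, the best fractional load on the best graph for $p$.

The budget $d$ is the storage overhead, so one wants it to stay bounded as the system grows. Traffic also drifts, so one wants the guarantee to apply after few requests per server.

### 1.2 Our Results

**Theorem 1** *For every integer $c\ge1$ there is a constant $C$ for which the following holds. Let $0<\epsilon\le1/2$, $n\ge C\epsilon^{-4}$ and $C\epsilon^{-3/2}\le d\le n$. There is a randomized network construction and an online assignment rule, neither of which knows $p,\lambda,\epsilon$ or $T$, such that with probability at least $1-n^{-c}$:*

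- *For all $T\ge1$ simultaneously,*
$$\mathrm{ALG}_T\le(\rho(\lambda)+\epsilon)\,T\cdot\mathrm{OPT}_p+2+C\left(\frac{\log n}{\epsilon d}+\frac{\log^2d}{\epsilon^{3/2}d}\right).\tag{1}$$
- *If also $d\ge\epsilon^{-3/2}\log^2(1/\epsilon)$ or $n\ge e^{1/\epsilon}$, then $\mathrm{ALG}_T\le(\rho(\lambda)+\epsilon)\,T\cdot\mathrm{OPT}_p$ for all*
$$T\ge C\left(\frac n\epsilon+\frac{n\log n}{\epsilon^2d}\right).$$

The online rule is the usual $d$-choice algorithm, which picks a least loaded neighbor, with a fixed order for breaking ties. The table compares the requirements for ratio $\rho(\lambda)+\epsilon$ when $n$ is large.

| | Budget $d$ | Requests $T$ |
|---|---|---|
| Ahmadian et al. (2023) | $\log n/\epsilon^2+1/\epsilon^4$ | $n^2\log n/\epsilon^2$ |
| Their graph, with the online algorithm of Gupta and Molinaro (2016) | $\log n/\epsilon^2+1/\epsilon^4$ | $n\log n/\epsilon^2$ |
| Theorem 1 (tight) | $\epsilon^{-3/2}$ | $n/\epsilon+n\log n/(\epsilon^2d)$ |

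**Remark 2** *Since $d\le n$, the hypotheses of Theorem 1 of Ahmadian et al. imply ours. Under them the additive term in (1) is $2+O(\epsilon)$. Thus (1) contains both of their upper bounds, including the constant approximation for $T\ge n$.*

Neither requirement can be relaxed.

**Theorem 3 (Informal)** *For $d\ge2$ and large $n$, a budget of order $\epsilon^{-3/2}$ is necessary and sufficient for a network to be $(\rho(\lambda)+\epsilon)$-approximate for every $\lambda$.*

**Theorem 4 (Informal)** *Every algorithm needs $T=\Omega(n/\epsilon+n\log n/(\epsilon^2d))$, even if it sees all requests in advance.*

**Remark 5** *The lower bounds concern guarantees that cover every $\lambda$, as Theorem 1 does. A particular value of $\lambda$ may be easier. In the range excluded by the second item of Theorem 1, our upper and lower bounds on $T$ differ by a factor $O(\log^2(1/\epsilon))$.*

### 1.3 Related works

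**Balls-into-bins** The $d$-choice algorithm is due to Azar et al. (1994), and Berenbrink et al. (2006) analyzed it under heavy load. We borrow from Vöcking (2003) the idea of dividing the servers into groups and breaking ties to the left. Godfrey (2008) and Greenhill et al. (2023) allow correlated choices under a balance condition, for linearly many balls. Agrawal et al. (2024) study queueing and rejection when repeated requests reuse a constant number of copies.

**Arbitrary eligibility constraints** For unit jobs in random order, Gupta and Molinaro (2016) and Molinaro (2017) achieve $(1+\epsilon)$ times the optimum plus $O(\log n/\epsilon)$. This gives the second row of the table. For two choices on an arbitrary graph, the best competitive ratio grows with $n$ (Bansal et al., 2026; Ayvazo and Cohen, 2026). We gain a factor $d$ in the additive term by designing the graph.

**Machine learned advice and sparse designs** Online algorithms with predictions were studied by Lykouris and Vassilvitskii (2018) and, for scheduling, by Lattanzi et al. (2020). The closest work is Ahmadian et al. (2023). The model, the ratio $\rho(\lambda)$, the proof that this ratio is optimal, and the idea of mixing forecast-driven and random edges are all theirs. Degrees independent of $n$ are known in process flexibility (Chen et al., 2015; Li et al., 2026), where the objective is the amount of demand served.

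### 1.4 Technique overview

**Network construction** We form independent groups of servers. In each group, a client receives a reserved server with probability determined by its forecast, and a random server otherwise.

The intuition for the exponent $3/2$ is as follows. Unpredicted clients put about $\lambda d\pm\sqrt{\lambda d}$ edges on the servers of a predicted client. They can shift only about $\lambda^2d$ units of load per predicted client to even this out. The fluctuation wins when $\lambda\lesssim d^{-1/3}$, which costs about $d^{-2/3}$ in the ratio. For the upper bound, we show that a set of clients either has slack in its expected expansion or has a short description.

**Online load balancing** Breaking ties by group divides each unit of load into many *levels*. The clients that have passed successive levels form a nested sequence of sets, and we prove expansion for all such sequences at once. We then use exponential potentials, a standard tool here (Peres et al., 2015), at two scales. A slowly growing potential controls all but a tiny set of clients. Tiny sets expand almost perfectly, so a much steeper potential controls the rest.

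**Organization of the paper** Section 2 fixes the model. Sections 3 and 4 treat the two stages. Probabilistic tools and the longer proofs are in the appendices.

## 2. Preliminary

**Notation** Logarithms are natural, and $t_+=\max\{t,0\}$. For a vector $w$ we write $w(S)=\sum_{i\in S}w_i$. The neighborhood of a set $S$ of clients is $N(S)$.

### 2.1 Problem formulation

There are $n$ clients and $n$ servers. A graph is feasible if each client has degree at most $d$. The distributions $p$ and $q$ are fixed before the graph is drawn. We put $\lambda=\mathrm{TV}(p,q)$ and $\rho=\rho(\lambda)$.

**Network design** Let $\mathrm{OPT}_{G,p}$ be the least maximum load of a fractional assignment of $p$ along the edges of $G$. Lemma 10 of Ahmadian et al. (2023), a form of Hall's theorem, states that
$$\mathrm{OPT}_{G,p}=\max_{S\neq\emptyset}\ p(S)/|N(S)|.\tag{2}$$
Its minimum over feasible graphs is $\mathrm{OPT}_p$. Clearly $\mathrm{OPT}_p\ge\max\{1/n,\max_ip_i/d\}$.

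**Online load balancing** Requests have unit weight and are i.i.d. from $p$. Assignments are irrevocable.

**Constants** Constants in $O(\cdot)$ depend only on $c$, and $C$ is chosen last. In the upper bounds we assume $\epsilon\le1/6$ and prove the ratio $\rho+O(\epsilon)$. Rescaling $\epsilon$ gives the stated results.

## 3. Network design

**Theorem 6 (Formal version of Theorem 3)**

1. *Under the hypotheses of Theorem 1, Algorithm 1 returns a graph with $\mathrm{OPT}_{G,p}\le(\rho+\epsilon)\mathrm{OPT}_p$ with probability at least $1-n^{-c}$.*
2. *Let $2\le d\le10^{-9}\epsilon^{-3/2}$, and let $n$ be sufficiently large in terms of $\epsilon$. There is an estimate $q$ such that every randomized construction has, for some $p$,*
$$\Pr\left[\mathrm{OPT}_{G,p}>\big(\rho(\mathrm{TV}(p,q))+\epsilon\big)\mathrm{OPT}_p\right]\ge1/3.$$

The case $d=1$ is degenerate, since a perfect matching is then optimal for every $p$.

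### 3.1 Algorithm

Set
$$r=\lceil d/\sqrt n\rceil,\qquad g=\lfloor d/r\rfloor,\qquad m=\lfloor n/g\rfloor.$$
Split each client into $r$ *shares*, which divide its probability equally. This gives distributions $\bar p,\bar q$ on $n'=rn$ shares. The splitting only avoids rounding losses for very large budgets. When $d\le\sqrt n$, shares are clients and $g=d$.

**Algorithm 1** (Randomized reservation)

1. Choose any $v\in[0,1]^{n'}$ with $v_i\ge\min\{1,m\bar q_i\}$ and $\sum_iv_i=m$.
2. Form disjoint groups $0,\dots,g-1$ of $m$ servers each.
3. Independently for each group $k$, draw a set $R_k$ of exactly $m$ shares with marginals $v$ by dependent rounding (Lemma 14). Let $f_k$ map $R_k$ bijectively onto group $k$, and map every other share to an independent uniform server of that group.
4. Join each client to $f_k(i)$ for every group $k$ and each of its shares $i$.

Every client has degree at most $rg\le d$. We extend $f_k$ to all $k\in\mathbb Z$ with period $g$.

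**Notation** Put $\Delta=2d$ and $\ell=\log\Delta$. We have $g\le\sqrt n$, and either $g=d$ or $g\ge\sqrt n/3$. Hence $g\ge C_0\epsilon^{-3/2}$ with $C_0=\sqrt C/3$. For large $C$ this gives
$$1/\epsilon\le g\le m,\qquad g\le\Delta\le g^3,\qquad n\le n'\le\Delta m\le m^4,\qquad\epsilon g\ge\max\{C_0\epsilon^{-1/2},g^{1/3}\}.\tag{3}$$

Let $\Lambda=\max\{1/m,\max_i\bar p_i\}$ and $w_i=\bar p_i/\Lambda$. Since $gm\ge(1-1/g)n$ and $rg\ge(1-1/g)d$,
$$\Lambda/g\le\mathrm{OPT}_p/(1-\epsilon).\tag{4}$$
Also $w_i\le\min\{1,m\bar p_i\}$, so $(w_i-v_i)_+\le m(\bar p_i-\bar q_i)_+$. Therefore every set $S$ of shares satisfies
$$w(S)\le\min\{|S|,\ m,\ v(S)+\lambda m\}.\tag{5}$$

### 3.2 Analysis

For a set $S$ of shares, define
$$\sigma=\frac{|S|}m,\qquad\omega=\frac{w(S)}m,\qquad\alpha=\frac{v(S)}m,\qquad\beta=\sigma-\alpha,$$
$$\mu=\min\{\sigma,1\},\qquad\chi=1-(1-\alpha)e^{-\beta},\qquad x=\mu-\chi.$$
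The set can cover at most a fraction $\mu$ of a group, and we expect it to cover about $\chi$. The first lemma bounds the shortfall $X_k(S)=m\mu-|f_k(S)|$.

**Lemma 7 (Coverage property)** *For $0\le\gamma\le1/2$, we have $\mathbb E\,e^{\gamma X_k(S)}\le\exp((\gamma+2\gamma^2)mx)$.*

We next compare coverage with demand. Define
$$\Gamma=\chi-\omega/\rho,\qquad\tau=\sigma-\omega,\qquad\delta=\max\{\tau,1-\omega\}.$$
The inequality $\Gamma\ge0$ is what produces the ratio $\rho$. We need a quantitative version.

**Lemma 8 (Slack property)** *Every nonempty $S$ satisfies*
$$0\le x\le\mu/e,\qquad\Gamma\ge\tfrac1{10}\,\delta\,(x/\mu)^2,\qquad\Gamma\ge\tfrac15\min\{\tau,1\}^2\,x.$$

A *chain* is a sequence $S_a\supseteq S_{a+1}\supseteq\dots\supseteq S_b$ of sets of shares, indexed by any finite interval of integers. A set is *tiny* if $\sigma\le\Delta^{-2}$. Let $K_0=8c+14$.

**Lemma 9 (Expansion of tiny sets)** *With probability at least $1-n^{-c-1}$, every chain of tiny sets satisfies*
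$$\sum_{k=a}^b|f_k(S_k)|\ge(1-\epsilon)\sum_{k=a}^b|S_k|-K_0|S_a|.$$

For general sets, let $M=\lceil m(1+\log(2/\epsilon))\rceil$ and define
$$F(S)=\begin{cases}\max\{w(S)/\rho,\ m\mu/4\}&\text{if }|S|<M,\\ m&\text{if }|S|\ge M.\end{cases}$$
This function is monotone in $S$, and $\max\{w(S)/\rho,m\mu/4\}\le F(S)\le m\mu$ always holds.

**Lemma 10 (Expansion of chains)** *There is $K=O(\ell\epsilon^{-1/2}+\ell^8)$, with $K\ge1$, such that with probability at least $1-2n^{-c-1}$ the conclusion of Lemma 9 holds and every chain satisfies*
$$\sum_{k=a}^b|f_k(S_k)|\ge(1-2\epsilon)\sum_{k=a}^bF(S_k)-K\,F(S_a).$$

Lemmas 7–10 are proved in Appendix B.

**Proof** [Theorem 6, Part 1] Take a set $S'$ of clients, and let $S$ be its set of shares. Apply Lemma 10 to the constant chain $S$ and let its length tend to infinity. By periodicity,
$$|N(S')|=\sum_{k=0}^{g-1}|f_k(S)|\ge(1-2\epsilon)\,g\,w(S)/\rho.$$
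Since $p(S')=\Lambda w(S)$, the claim follows from (2) and (4). ■

### 3.3 Lower bound

We use the type of instance introduced by Ahmadian et al. (2023). The estimate is uniform on about $n/d$ clients, and a random fraction of them is replaced by unpredicted clients. Their proof applies (2) to the whole support. We take the fraction to be $\sqrt\epsilon$, and apply (2) to the unpredicted clients together with the predicted clients that they overlap more than average. The proof of Theorem 6, Part 2 is in Appendix C.

## 4. Online load balancing

Each request goes to a least loaded neighbor. Ties go to the group of smallest index, and are broken arbitrarily within a group. We first prove Theorem 1 for this rule. Appendix D proves the matching lower bound, stated here.

**Theorem 11 (Formal version of Theorem 4)** *Let $\epsilon\le1/4$, $n\ge C\epsilon^{-4}$ and $1\le d\le n$. There are $p=q$ and $T=\Omega(n/\epsilon+n\log n/(\epsilon^2d))$ such that, with probability at least $1/2$, every assignment of the $T$ requests on every feasible graph has maximum load greater than $(1+\epsilon)T\cdot\mathrm{OPT}_p$.*

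For the rest of this section, fix a graph satisfying Lemmas 9 and 10.

### 4.1 Levels

For $k\in\mathbb Z$, *level* $k$ has one slot for each server in group $k\bmod g$. The slot is *occupied* if that server's load exceeds $\lfloor k/g\rfloor$. Let $y_k$ count the occupied slots at level $k$. In particular, $y_k=m$ for $k<0$.

Our rule fills a lowest free slot among the neighbors of the requesting client. Let $h_i$ be the level of that slot for the client owning share $i$, and put $S_k=\{i:h_i>k\}$. These sets decrease with $k$. If $i\in S_k$, the level-$k$ slot of $f_k(i)$ is occupied. Hence in every state
$$y_k\ge|f_k(S_k)|.\tag{6}$$

The next lemma passes from interval sums to exponential sums.

**Lemma 12** *Let $(y_k)_{k\in\mathbb Z}$ and $(F_k)_{k\in\mathbb Z}$ be nonnegative, bounded and zero for large $k$, with $F_k$ nonincreasing. Suppose that for some $L>0$ and all $a\le b$,*
$$\sum_{k=a}^by_k\ge(1-2\epsilon)\sum_{k=a}^bF_k-LF_a.$$
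*Then $\theta=1/\lceil e^2L/\epsilon\rceil$ satisfies $\sum_ke^{\theta k}y_k\ge(1-3\epsilon)\sum_ke^{\theta k}F_k$.*

**Proof** Cut $\mathbb Z$ into blocks of length $1/\theta$, and consider a block $I$ starting at $a$. On $I$, the function $e^{\theta k}$ is a nonnegative combination of indicators of suffixes, with coefficients summing to at most $e^{\theta a+1}$. Applying the hypothesis to each suffix gives
$$\sum_{k\in I}e^{\theta k}\big((1-2\epsilon)F_k-y_k\big)\le Le^{\theta a+1}F_a.$$
The preceding block contributes at least $e^{\theta a-1}F_a/\theta$ to $\sum_ke^{\theta k}F_k$. Sum over all blocks and use $e^2L\theta\le\epsilon$. ■

### 4.2 Bounds during the process

Set $\theta=1/\lceil e^2K/\epsilon\rceil$ and $\eta=1/\lceil e^2K_0/\epsilon\rceil$. Both are at most $\epsilon$. Define
$$\Phi=\sum_ke^{\theta k}y_k,\qquad\Psi=\sum_ke^{\eta k}y_k,\qquad Z=\left(\frac{8\Delta^2\Phi}m\right)^{\eta/\theta},\qquad V=\Psi+\frac{2m}{\epsilon\eta}Z.$$
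For a function $Y$ of the state, let $Y^{(i)}$ be its value after a request at the owner of share $i$. Write $\mathsf DY=\sum_iw_i(Y^{(i)}-Y)$. The expected change of $Y$ in one step is $\Lambda\,\mathsf DY$.

**Lemma 13** *Let $\rho_1=(1+\epsilon)(1+2\epsilon)\rho/(1-3\epsilon)$. In every state, $\mathsf DV\le(\rho_1+\epsilon)\eta V$.*

**Proof** We first bound $\mathsf DZ$. By (6) and Lemmas 10 and 12,
$$\Phi\ge(1-3\epsilon)\sum_ke^{\theta k}F(S_k)\ge\frac{1-3\epsilon}{\rho\,(e^\theta-1)}\sum_iw_ie^{\theta h_i}.\tag{7}$$
The second step uses $F(S)\ge w(S)/\rho$ and $\sum_{k<h}e^{\theta k}=e^{\theta h}/(e^\theta-1)$.

Put $\xi_i=e^{\theta h_i}/\Phi$. Every level below $h_i$ has an occupied slot, so $\xi_i\le e^\theta-1\le2\theta$. Since $e^t\le1+t+t^2$ on $[0,1]$,
$$Z^{(i)}/Z=(1+\xi_i)^{\eta/\theta}\le e^{\eta\xi_i/\theta}\le1+(1+2\eta)\,\eta\xi_i/\theta.$$
Together with (7) and $e^\theta-1\le(1+\epsilon)\theta$, this gives
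$$\mathsf DZ\le\rho_1\eta Z.\tag{8}$$

We next bound $\mathsf D\Psi$. Let $b=\lceil\theta^{-1}\log(8\Delta^2\Phi/m)\rceil$. The first inequality in (7) gives $\Phi\ge e^{\theta b}m\mu(S_b)/8$, so $S_b$ is tiny. Apply (6) and Lemmas 9 and 12 to the tiny sets $S_k\cap S_b$. We get
$$\Psi\ge(1-3\epsilon)\sum_ke^{\eta k}|S_k\cap S_b|=\frac{1-3\epsilon}{e^\eta-1}\sum_{i\in S_b}e^{\eta h_i}.$$
Shares in $S_b$ have $w_i\le1$. The other shares have total weight at most $m$, and satisfy $e^{\eta h_i}\le e^{\eta b}\le2Z$. Therefore
$$\mathsf D\Psi=\sum_iw_ie^{\eta h_i}\le\rho_1\eta\Psi+2mZ.\tag{9}$$
Combine (8) and (9), and note that $2mZ\le\epsilon\eta V$. ■

**Proof** [Theorem 1] By Lemma 13, $V_T\exp(-(\rho_1+\epsilon)\eta\Lambda T)$ is a nonnegative supermartingale. By the maximal inequality, it stays below $n^{c+1}V_0$ forever with probability at least $1-n^{-c-1}$. Including the construction of the graph, the failure probability is at most $3n^{-c-1}\le n^{-c}$.

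Initially $m\le\Phi\le m/\theta$ and $\Psi\le m/\eta$. So
$$V_0\le\frac{3m}{\epsilon\eta}\left(8\Delta^2/\theta\right)^{\eta/\theta}.$$
The highest occupied level $k^*$ satisfies $e^{\eta k^*}\le V_T$. Since $\log(1/\theta)=O(\ell)$, we obtain
$$k^*\le(\rho_1+\epsilon)\Lambda T+O\big((\log n+\ell K)/\epsilon\big).$$
The maximum load is $\lfloor k^*/g\rfloor+1$. By (4),
$$\mathrm{ALG}_T\le(\rho+O(\epsilon))\,T\cdot\mathrm{OPT}_p+1+O\left(\frac{\log n}{\epsilon g}+\frac{\ell^2}{\epsilon^{3/2}g}+\frac{\ell^9}{\epsilon g}\right).$$

If $d\le\sqrt n$, then $g=d$. By (3), the last summand contributes $O(g^{-1/3}\log^9g)$, which is at most $1$ for large $C$. If $d>\sqrt n$, then $g\ge\sqrt n/3$ and $1/\epsilon\le n^{1/4}$. All three summands then contribute $O(n^{-1/8}\log^9n)\le1$. This proves (1).

For the second item, if $d\ge\epsilon^{-3/2}\log^2(1/\epsilon)$, the last term of (1) is $O(1)$. Otherwise $n\ge e^{1/\epsilon}$, so $\epsilon^{-1/2}\log^2d=O(1/\epsilon)=O(\log n)$. In both cases the additive term is $O(1+\log n/(\epsilon d))$. For the stated $T$, this is at most $\epsilon T/n\le\epsilon T\cdot\mathrm{OPT}_p$. ■

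## 5. Conclusion

For large $n$, approaching the ratio $\rho(\lambda)$ within $\epsilon$ takes $\Theta(\epsilon^{-3/2})$ copies per dataset and $\Theta(n/\epsilon+n\log n/(\epsilon^2d))$ requests. We leave open whether the last term of (1) can be removed for all $n$, what the thresholds are for each fixed $\lambda$, and whether the $d$-choice rule has a similar guarantee for weighted requests.

## References

K. Agrawal, W. Kuszmaul, Z. Wang, and J. Zhao. Distributed load balancing in the face of reappearance dependencies. In *SPAA*, 2024.

S. Ahmadian, H. Esfandiari, V. Mirrokni, and B. Peng. Robust load balancing with machine learned advice. *Journal of Machine Learning Research*, 24:1–46, 2023.

O. Ayvazo and I. R. Cohen. Tight bounds for online load balancing in random order and under unknown i.i.d. arrivals. arXiv:2612.50517, 2026.

Y. Azar, A. Broder, A. Karlin, and E. Upfal. Balanced allocations. In *STOC*, 1994.

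N. Bansal, M. Prabhu, S. Singla, and S. M. Sundaram. Online graph balancing and the power of two choices. arXiv:2604.04159, 2026.

P. Berenbrink, A. Czumaj, A. Steger, and B. Vöcking. Balanced allocations: the heavily loaded case. *SIAM Journal on Computing*, 35(6), 2006.

X. Chen, J. Zhang, and Y. Zhou. Optimal sparse designs for process flexibility via probabilistic expanders. *Operations Research*, 63(5), 2015.

P. B. Godfrey. Balls and bins with structure: balanced allocations on hypergraphs. In *SODA*, 2008.

C. Greenhill, B. Mans, and A. Pourmiri. Balanced allocation on hypergraphs. *Journal of Computer and System Sciences*, 138, 2023.

A. Gupta and M. Molinaro. How the experts algorithm can help solve LPs online. *Mathematics of Operations Research*, 41(4), 2016.

S. Lattanzi, T. Lavastida, B. Moseley, and S. Vassilvitskii. Online scheduling via learned weights. In *SODA*, 2020.

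W. Li, X. Niu, Y. Wei, and J. Xu. Optimality of random regular graphs in sparse network designs. arXiv:2606.14995, 2026.

T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. In *ICML*, 2018.

M. Molinaro. Online and random-order load balancing simultaneously. In *SODA*, 2017.

Y. Peres, K. Talwar, and U. Wieder. Graphical balanced allocations and the $(1+\beta)$-choice process. *Random Structures & Algorithms*, 47(4), 2015.

A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. In *FOCS*, 2001.

V. A. Vatutin and V. G. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and Its Applications*, 27(4), 1982.

B. Vöcking. How asymmetry helps load balancing. *Journal of the ACM*, 50(4), 2003.

## Appendix A. Probabilistic tools

We use the standard fact that, for real $0<t\le s$, a set of size at most $s$ has at most $(es/t)^t$ subsets of size at most $t$.

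**Lemma 14 (Dependent rounding; Srinivasan, 2001)** *Let $v\in[0,1]^{n'}$ have integer sum $m$. One can efficiently sample a set $R$ with $|R|=m$ and $\Pr[i\in R]=v_i$ such that, for every set $J$,*
$$\Pr[J\subseteq R]\le\prod_{i\in J}v_i,\qquad\Pr[J\cap R=\emptyset]\le\prod_{i\in J}(1-v_i).$$

Let $Y$ be $|R\setminus S|$ or $|S\setminus R|$ for a fixed set $S$, and let $t\ge0$. Expanding $e^{tY}$ as a product over indicators gives
$$\mathbb E\,e^{tY}\le\exp\big((e^t-1)\,\mathbb EY\big).\tag{10}$$

The next fact is classical (Vatutin and Mikhailov, 1982). We include a proof.

**Lemma 15** *Suppose $a$ of $m$ bins are empty, and $b$ more balls are thrown independently and uniformly. The probability generating polynomial of the final number of empty bins has all its roots in $(-\infty,0]$.*

**Proof** The polynomial starts as $z^a$, and each ball replaces $P$ by
$$P+\frac{1-z}mP'=\frac{(1-z)^{m+1}}m\left(\frac P{(1-z)^m}\right)'.$$
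This sends $z^m$ to $z^{m-1}$ and fixes $1$. Otherwise $P$ has degree $j$ with $1\le j<m$, and $P/(1-z)^m$ tends to $0$ at $-\infty$. Rolle's theorem gives $j$ roots of its derivative in $(-\infty,0]$, counted with multiplicity. The new polynomial has degree at most $j$, so these are all its roots. ■

**Lemma 16** *Let $X=\sum_ua_u\xi_u$, where the $a_u$ are nonnegative integers and the $\xi_u$ are independent Bernoulli variables of mean at most $1/2$. For every $t>0$, we have $\mathbb E|X-t|\ge\min\{t,\sqrt t\}/8$.*

**Proof** Let $X'=\sum a_u\xi'_u$ be an independent copy, and put $Y=\sum a_u\xi_u(1-\xi'_u)$. Conditioned on their absolute values, the nonzero differences $\xi_u-\xi'_u$ are independent uniform signs. Khintchine's inequality gives
$$2\,\mathbb E|X-t|\ge\mathbb E|X-X'|\ge\tfrac1{\sqrt3}\,\mathbb E\Big(\sum a_u^2(\xi_u-\xi'_u)^2\Big)^{1/2}\ge\tfrac1{\sqrt3}\,\mathbb E\sqrt Y.$$
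Since $Y\le X$ and $\mathbb E[Y\mid\xi]\ge X/2$, we have $\mathbb E\sqrt Y\ge\frac12\mathbb E\sqrt X$. So $\mathbb E\sqrt X\le7\,\mathbb E|X-t|$. Finally, $\sqrt t\le\sqrt X+|X-t|/\sqrt t$, which yields $\mathbb E|X-t|\ge t/(1+7\sqrt t)$. ■

## Appendix B. Missing proofs from Section 3.2

**Proof** [Lemma 7] Drop the index $k$ and condition on $R$. Put $s=|S|$, $a=|R\setminus S|$ and $b=|S\setminus R|$. The shares in $S\cap R$ leave $a$ servers uncovered, and the other $b$ shares choose uniformly.

The variable $X\ge0$ equals the final number of uncovered servers minus $(m-s)_+$. By Lemma 15, its generating polynomial has only nonpositive real roots. So $X$ is distributed as a sum of independent Bernoulli variables. With $t=e^\gamma-1$, this gives
$$\mathbb E[e^{\gamma X}\mid R]\le\exp(t\,\mathbb E[X\mid R]),\qquad\mathbb E[X\mid R]\le ae^{-b/m}-(m-s)_+.$$

Let $Y=b$ if $s\le m$, and $Y=a$ otherwise. Then $a=Y+(m-s)_+$ and $b=Y+(s-m)_+$. So the last bound is a function $\psi(Y)$ on $[0,\min\{s,m\}]$. It satisfies $\psi(0)=0$ and $\psi(\mathbb EY)=mx$. Its derivative $e^{-b/m}(1-a/m)$ lies in $[0,1]$ and is nonincreasing.

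The tangent at $\mathbb EY$ therefore gives $\psi(Y)\le\psi_0+\kappa Y$, where $\psi_0\ge0$, $0\le\kappa\le1$ and $\psi_0+\kappa\mathbb EY=mx$. By (10) and $e^{\kappa t}-1\le\kappa(e^t-1)$,
$$\log\mathbb E\,e^{\gamma X}\le t\psi_0+\kappa(e^t-1)\mathbb EY\le(e^t-1)mx.$$
It remains to note that $e^{e^\gamma-1}-1\le\gamma+2\gamma^2$ on $[0,1/2]$. ■

**Proof** [Lemma 8] We have $\chi=\alpha+(1-\alpha)(1-e^{-\beta})\le\mu$, and $\chi\ge1-e^{-\sigma}\ge(1-1/e)\mu$. This proves the first claim.

For the others, put
$$b=\min\{\beta,\lambda,1-\alpha\},\qquad t=\beta-b,\qquad z=1-\alpha-b,\qquad u=\alpha+b-\omega.$$
These are nonnegative, the last by (5). Also $\tau=t+u$ and $1-\omega=z+u$. Using $1/2\le1/\rho\le1-be^{-b}$,
$$\begin{aligned}\Gamma&=1-(z+b)e^{-b-t}-(1-z-u)/\rho\\&\ge z\big(1-(1+b)e^{-b}\big)+(z+b)e^{-b}(1-e^{-t})+u/2.\end{aligned}\tag{11}$$

*Case 1: $\sigma\ge1$.* Here $\mu=1$, $\delta=\tau$ and $x=(z+b)e^{-b-t}\le1/e$. The middle term of (11) equals $x(e^t-1)\ge xt$. Hence $\Gamma\ge x\tau$, which implies both claims.

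*Case 2: $\sigma<1$.* Here $b+t\le1$ and $\tau\le\delta=z+u\le1$. We have
$$1-(1+b)e^{-b}=b^2\int_0^1se^{-bs}\,ds\ge(1-2/e)b^2\ge b^2/5,$$
and $e^{-b}(1-e^{-t})\ge e^{-1}(1-1/e)t\ge t/5$. Also $\delta(b^2+\tau)\le z(b^2+t)+2u$. So (11) gives
$$\Gamma\ge\delta(b^2+\tau)/5.$$
This is at least $\tau^2/5$, which proves the third claim. The bound $e^{-\beta}\le1-\beta+\beta^2/2$ gives $x\le\sigma\beta$. Hence $(x/\mu)^2\le(b+t)^2\le2(b^2+\tau)$, which proves the second. ■

**Proof** [Lemma 9] This is the usual counting argument for lossless expansion. Fix a tiny set $S$ of size $s\ge1$, and condition on all the sets $R_k$. Expose the at most $gs$ random images of $S$ one at a time. Each lands on a server already covered by $S$ with conditional probability at most $s/m$. The number of these collisions is $\sum_{k=0}^{g-1}X_k(S)$. Since $g\le\Delta\le\sqrt{m/s}$,
$$\Pr\Big[\sum_{k=0}^{g-1}X_k(S)\ge K_0s\Big]\le\binom{gs}{K_0s}\left(\frac sm\right)^{K_0s}\le\left(\frac{gs}m\right)^{K_0s}\le\left(\frac sm\right)^{K_0s/2}.$$
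There are at most $(e\Delta m/s)^s\le(m/s)^{2s}$ sets of size $s$. Also $(s/m)^s\le1/m$ for $1\le s\le m/e$. The total failure probability is thus at most $m^{3-K_0/2}\le n^{-c-1}$.

Now cut a chain into windows of $g$ indices, the last possibly shorter. On tiny sets, $X_k(S)=|S|-|f_k(S)|$ is monotone in $S$. So a window starting at $j$ has total shortfall at most $K_0|S_j|$. For every window but the first, this is at most $K_0/g\le\epsilon$ times the sum of $|S_k|$ over the preceding window. Summing over windows proves the lemma. ■

**Proof** [Lemma 10] We may assume that all sets have size at most $M$. Indeed, replace the larger sets by a single $M$-element set that lies inside all of them and contains the rest of the chain. This preserves $F$ and does not increase the left side.

**Step 1: admissible parameters.** Call $\gamma\in(0,1/2]$ *admissible* for $S$ if $2\gamma x\le\Gamma+\epsilon\mu/4$. In that case
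$$m(\chi-2\gamma x)\ge(1-\epsilon)F(S).\tag{12}$$
For $|S|<M$, this follows from the two bounds $\chi-2\gamma x\ge\omega/\rho-\epsilon\mu/4$ and $\chi-2\gamma x\ge\mu-2x\ge\mu/4$. For $|S|=M$, it follows from $x\le e^{-\beta}\le\epsilon/2$.

By Lemma 8, a number $\gamma\le1/2$ is admissible if any one of the following holds:
$$\gamma\le\tfrac1{10}\min\{\tau,1\}^2,\qquad\gamma\le\epsilon/4,\qquad\gamma\le\tfrac17\sqrt{\epsilon\delta/\mu}.\tag{13}$$
For the last one, the AM–GM inequality gives $\Gamma+\epsilon\mu/4\ge x\sqrt{\epsilon\delta/(10\mu)}$.

**Step 2: classes.** Partition the sets that are not tiny as follows, with $\nu$ ranging over $1,\frac12,\frac14,\dots$

- $\mathcal D$ consists of the sets with $\tau\ge\ell^{-2}$.
- $\mathcal S_\nu$, for $\nu\le1/2$, consists of the sets with $\tau<\ell^{-2}$ and $\nu/2<\sigma\le\nu$.
- $\mathcal N_\nu$ consists of the sets with $\tau<\ell^{-2}$, $\sigma>1/2$ and $\nu/2<\max\{\delta,\epsilon\}\le\nu$.

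Discard empty classes. By (3), the remaining values of $\nu$ satisfy $\nu\ge\Delta^{-2}$ and $\nu m\ge1$. There are $O(\ell)\le g$ classes. For a class $\mathcal F$, define
$$H=\log|\mathcal F|+m/\Delta^2+(c+3)\log n.$$
We claim the following, where $\gamma$ is admissible throughout the class and $U$ bounds $|S\setminus S'|$ for any two members.

| Class | $\gamma$ | $H$ | $U$ | Lower bound on $F$ |
|---|---|---|---|---|
| $\mathcal D$ | $\ell^{-4}/10$ | $O(m\ell^2)$ | $M$ | $m\ell^{-2}/4$ |
| $\mathcal S_\nu$ | $\min\{1,\sqrt{\epsilon/\nu}\}/10$ | $O(m\min\{\nu\ell,\sqrt\nu\})$ | $\nu m$ | $\nu m/8$ |
| $\mathcal N_\nu$ | $\sqrt{\epsilon\nu}/10$ | $O(m\min\{\nu\ell,\sqrt\nu\})$ | $4\nu m$ | $m/8$ |

The last column follows from $F\ge m\mu/4$ and $\sigma\ge\tau$. Admissibility follows from (13): in $\mathcal S_\nu$ we have $\delta\ge1/2$ and $\mu\le\nu$, while in $\mathcal N_\nu$ either $\delta>\nu/2$ or $\epsilon>\nu/2$. The bound on $H$ for $\mathcal D$ follows from $\log|\mathcal D|\le M\log(e\Delta)$ and $M=O(m\ell)$.

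For the other classes, let $W=\{i:w_i\ge1/2\}$, so that $|W|\le2m$. Put $\tau_0=\min\{\nu,\ell^{-2}\}$. Every member has $\tau\le\tau_0$, and so
$$|S\setminus W|\le2\sum_{i\in S}(1-w_i)\le2\tau_0m.$$
In $\mathcal S_\nu$ we have $|S|\le\nu m$. In $\mathcal N_\nu$ we have $|W\setminus S|\le2(1-\omega)m\le2\nu m$. These facts give the values of $U$, and also
$$\log|\mathcal F|\le2\nu m\log(e/\nu)+2\tau_0m\log(e\Delta/\tau_0)=O\big(m\nu\log(e/\nu)+m\tau_0\ell\big).$$
This is $O(m\min\{\nu\ell,\sqrt\nu\})$, because $\tau_0\le\sqrt\nu/\ell$. The other terms of $H$ obey the same bound. Indeed, $m/\Delta^2\le\nu m$ and $\log n\le4\log m$, while $\log m\le\sqrt m\le m\sqrt\nu$ and $\log m\le\nu m+2\ell\le3\nu m\ell$. This verifies the table.

In each row, $H/\gamma$ is $O(\epsilon^{-1/2}+\ell^8)$ times the last column. By (3), for large $C$,
$$H/\gamma\le\epsilon g\min_{S\in\mathcal F}F(S).\tag{14}$$

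**Step 3: one window.** Fix a class and a chain $S_a\supseteq\dots\supseteq S_b$ in it with $b-a<g$. Put $u=|S_a\setminus S_b|$. The maps $f_a,\dots,f_b$ are independent. By Lemma 7 and Markov's inequality, except with probability $e^{-H}\Delta^{-4u}$,
$$\sum_{k=a}^bX_k(S_k)\le(1+2\gamma)\sum_{k=a}^bm\,x(S_k)+(H+4u\ell)/\gamma.$$
By (12), this implies
$$\sum_{k=a}^b|f_k(S_k)|\ge(1-\epsilon)\sum_{k=a}^bF(S_k)-(H+4u\ell)/\gamma.\tag{15}$$

The chain is determined by $S_b$, the $u$ shares that leave it, and the index at which each leaves. The failure probabilities of all chains in this class and window therefore sum to at most
$$e^{-H}|\mathcal F|\,(1+g\Delta^{-4})^{n'}\le e^{-H}|\mathcal F|\,e^{m/\Delta^2}=n^{-c-3}.$$
There are at most $g$ classes and, up to periodicity, $g^2$ windows. So (15) holds for all of them with probability at least $1-n^{-c-1}$. Assume this event and that of Lemma 9.

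**Step 4: arbitrary chains.** Along a chain, $\sigma$ and $\tau$ are nonincreasing and $1-\omega$ is nondecreasing. In particular, the sublevel sets of $\delta$ are intervals. So each class occupies at most two intervals of indices, and the tiny sets occupy a final interval.

Cut each class interval into full windows of length $g$ and at most one shorter window. Apply (15) to each window. On full windows, (14) absorbs $H/\gamma$. The values of $u$ sum to at most $U$. Hence the interval satisfies
$$\sum|f_k(S_k)|\ge(1-2\epsilon)\sum F(S_k)-(H+4U\ell)/\gamma.$$

The last term is $O(m\ell^6)$ for $\mathcal D$, $O(\nu m\ell\epsilon^{-1/2})$ for $\mathcal S_\nu$, and $O(\sqrt\nu\,m\ell\epsilon^{-1/2})$ for $\mathcal N_\nu$. Let $S_a$ be the first set of the whole chain. By monotonicity, a class occurs only if $F(S_a)$ is at least its entry in the last column of the table. Summing the geometric series over $\nu$, these terms total $O(\ell^8+\ell\epsilon^{-1/2})F(S_a)$.

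On tiny sets, $F(S)\le|S|\le4F(S)$. So Lemma 9 handles the final interval at an extra cost of at most $4K_0F(S_a)$. ■

## Appendix C. Missing proof from Section 3.3

**Proof** [Theorem 6, Part 2] Put $m=\lfloor n/d\rfloor$ and $s=\sqrt\epsilon$. The hypothesis on $d$ forces $s\le10^{-3}$. Let $q$ be uniform on a set $P$ of $m$ clients. Call a graph *good for $p$* if
$$\mathrm{OPT}_{G,p}\le(\rho(\mathrm{TV}(p,q))+\epsilon)\,\mathrm{OPT}_p.$$
Note that $\rho(t)\le1+t$, since $(1+t)e^{-t}\le1$.

**The instance.** Form $U$ by including each client outside $P$ independently with probability $sm/(n-m)\le s$. Let $k=|U|$. As $n\to\infty$, we have $|k-sm|\le\epsilon m$ with probability $1-o(1)$. If this fails, set $p=q$. Otherwise choose a uniformly random $P'\subseteq P$ of size $m-k$, and let $p$ be uniform on $P'\cup U$. Then $\mathrm{TV}(p,q)\le s+\epsilon$ and $\mathrm{OPT}_p=\mathrm{OPT}_q=1/(md)$.

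We show that any fixed graph that is good for $q$ is good for $p$ with probability at most $4s+o(1)$, uniformly over graphs. This proves the theorem. A randomized construction then either fails on $q$ with probability at least $1/3$, or fails on the random $p$ with probability at least $\frac23(1-4s-o(1))>1/3$.

Adding edges preserves goodness, so assume every client has degree exactly $d$. Partition $N(P)$ into sets $B_i\subseteq N(i)$ for $i\in P$. Let $X_i$ count the edges from $U$ to $B_i$, and put
$$D=\sum_{i\in P}|X_i-sd|.$$

**$D$ is large.** By Lemma 16 and the bound on $d$,
$$\mathbb ED\ge\frac m8\min\{sd,\sqrt{sd}\}=\frac{\epsilon md}8\min\{\epsilon^{-1/2},(\epsilon^{3/2}d)^{-1/2}\}\ge125\,\epsilon md.$$
Changing the membership of one client in $U$ changes $D$ by at most $d$. The Efron–Stein inequality gives $\operatorname{Var}D\le nd^2$. Hence $D>100\,\epsilon md$ with probability $1-o(1)$.

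**Goodness makes $D$ small.** By (2), goodness for $q$ gives $|N(P)|\ge(1-\epsilon)md$. So for large $n$, at most $2\epsilon md$ servers lie outside $N(P)$.

Suppose that $|k-sm|\le\epsilon m$ and the graph is good for $p$. Put $\kappa=s+2\epsilon$, so that $\kappa k\le6\epsilon m$. By (2),
$$|N(S)|\ge(1-\kappa)d|S|\qquad\text{for all }S\subseteq P'\cup U.\tag{16}$$
Taking $S=U$ gives
$$\sum_{i\in P}X_i\ge|N(U)|-2\epsilon md\ge(s-9\epsilon)md.\tag{17}$$

Next let $J=\{i\in P':X_i>sd\}$. Edges from $U$ into $\bigcup_{i\in J}B_i$ add nothing to $N(J)$, so
$$|N(J\cup U)|\le d(|J|+k)-\sum_{i\in J}X_i.$$
By (16), $\sum_{i\in J}X_i\le\kappa d(|J|+k)$. Hence $\sum_{i\in P'}(X_i-sd)_+\le8\epsilon md$.

Let $A=\sum_{i\in P}(X_i-sd)_+$. Conditioned only on a set $U$ with $|k-sm|\le\epsilon m$, each client of $P$ lies outside $P'$ with probability $k/m\le2s$. By Markov's inequality, except with probability $4s$, the clients of $P'$ contribute at least half of $A$. Outside that exception, goodness gives $A\le16\epsilon md$. With (17),
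$$D=2A-\sum_{i\in P}(X_i-sd)\le41\,\epsilon md.$$
This event has probability $o(1)$, which completes the proof. ■

## Appendix D. Missing proof from Section 4

**Proof** [Theorem 11] We give one instance for each term, and use the one with the larger $T$.

First let $p$ be uniform on all clients, so that $\mathrm{OPT}_p=1/n$. Take $T=kn+1$ with $k=\lfloor1/(2\epsilon)\rfloor$. Some server has load at least $k+1>(1+\epsilon)T/n$. If $d>\sqrt n$, this instance suffices, because $\log n/(\epsilon d)=O(1)$.

Now suppose $d\le\sqrt n$. Let $p$ be uniform on $m=\lfloor n/d\rfloor$ clients, so that $\mathrm{OPT}_p=1/(md)$. Take
$$T=\left\lfloor\frac{(m-1)\log m}{8\epsilon^2}\right\rfloor=\Omega\left(\frac{n\log n}{\epsilon^2d}\right).$$
Let $\mathcal E$ be the event that every client receives at most $(1+\epsilon)T/m$ requests. Each client has at most $d$ servers, so it suffices to show $\Pr[\mathcal E]\le1/2$. We use a standard change of measure.

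Let $Q_i$ be the law of $T$ independent requests when client $i$ has probability $(1+2\epsilon)/m$ and the other $m-1$ clients share the rest equally. Chebyshev's inequality gives $Q_i(\mathcal E)\le2m/(\epsilon^2T)=O(1/\log m)$.

Let $L_i$ be the likelihood ratio of $Q_i$ with respect to the true law. For $i\ne j$,
$$\mathbb EL_i^2=\left(1+\frac{4\epsilon^2}{m-1}\right)^T\le\sqrt m,\qquad\mathbb EL_iL_j=\left(1-\frac{4\epsilon^2}{(m-1)^2}\right)^T\le1.$$
So $L=\frac1m\sum_iL_i$ satisfies $\mathbb E(L-1)^2\le m^{-1/2}$. Consequently,
$$\Pr[\mathcal E]\le\frac1m\sum_iQ_i(\mathcal E)+\mathbb E|L-1|\le O(1/\log m)+m^{-1/4},$$
which is at most $1/2$ for large $C$. ■
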